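# A Computational Dichotomy for Robust Bandits over Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust bandits replace realizability with hypotheses that only constrain the environment, and ask the learner to earn the reward that the true hypothesis guarantees. Kosoy and Pathak found one class with a polynomial-time learner and several NP-hard classes near it. We locate the boundary of tractability exactly for a whole family of classes. An unknown halfspace splits contexts into two regimes, and each regime assigns to each arm a convex set of possible expected outcomes. The finite arm set, the outcome dimension, the linear rewards and the convex sets are arbitrary, subject to a regularity condition that every smooth convex body in the interior of the outcome set meets. Assuming subexponential hardness of learning with errors, an efficient learner exists in exactly two cases. Either one arm is maximin in both regimes, or the regimes have the same value and each has a maximin arm that cannot exceed that value in the other. In both cases we obtain regret $O(d\sqrt{T\log(e/\gamma)})$ against adversarial contexts of dimension $d$ and margin $\gamma$. In every other case, planning is trivial and $\sqrt T$ regret is statistically achievable, but no polynomial-time learner has regret $\mathrm{poly}(d,1/\gamma)\,T^{1-\alpha}$.

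## 1 Introduction

An agent that shares its world with people and other agents cannot hold a complete model of that world. A theory of aligned agents therefore needs guarantees that survive when every available model is incomplete, and it needs them for agents with limited computation [12, 22].

Agnostic learning [21] gives such guarantees, but often at a prohibitive computational price. Halfspaces are the standard example. They can be learned in polynomial time with clean labels [25] or with random label noise [5]. Under standard assumptions they cannot be learned agnostically, even weakly [9, 31].

Robust bandits [2, 23] offer a middle course. A hypothesis specifies a set of possible outcome distributions, an adversary chooses within that set, and the learner competes with the worst-case value of the true hypothesis. Kosoy and Pathak [24] began the computational study of this model. They gave an efficient learner for affine constraints on Euclidean balls and showed that several variations are NP-hard. They asked which other classes are tractable, and whether the approach carries over to other learning frameworks.

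Most of their lower bounds come from planning, which is hard even when the hypothesis is known. This leaves open a basic question about learning itself. Take a class that is easy when realizable and hard when agnostic. *Which of its robust versions are tractable?*

**Our results.** We answer this question for halfspaces. An unknown halfspace decides which of two robust bandit hypotheses governs each context. We call the pair of hypotheses a *template*. Theorem 1 classifies all regular templates by a criterion that can be read off from the smallest and largest expected reward of each arm. Three consequences stand out.

1. An arbitrarily small amount of imprecision can destroy tractability. Templates with exact expected outcomes are easy. If the regimes have different values and no common best arm, widening these points into arbitrarily small balls makes the template hard.
2. One nontrivial family remains tractable, however wide its sets are. It strictly contains classification with Massart noise.
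3. For regular templates, observing an outcome in addition to the reward never turns a hard problem into an easy one.

The main tool for the lower bound is a planting lemma. It turns samples of learning with errors into bounded outcomes whose conditional mean is *exactly* a prescribed function. Exactness matters because the robust benchmark is attained on the boundary of the allowed sets, where a small error would violate the hypothesis.

## 2 Setting

Let $X$ be a finite set of arms. Let $D\subset\mathbb R^{d_D}$ be a compact convex set of outcomes with nonempty interior. The reward is $r(x,y)=r_x+\langle b_x,y\rangle$, and it takes values in $[0,1]$ on $X\times D$.

A *template* consists of $X,D,r$ and a nonempty compact convex set $K_\sigma(x)\subseteq D$ for each *regime* $\sigma\in\{+,-\}$ and each arm $x$. As in [24], the corresponding credal set consists of all distributions on $D$ with mean in $K_\sigma(x)$. Define

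$$l_\sigma(x)=\min_{y\in K_\sigma(x)}r(x,y),\qquad u_\sigma(x)=\max_{y\in K_\sigma(x)}r(x,y),\qquad v_\sigma=\max_{x\in X}l_\sigma(x).$$

Thus $v_\sigma$ is the value of regime $\sigma$. Its set of maximin arms is $A_\sigma=\{x:l_\sigma(x)=v_\sigma\}$.

The learner knows the template, a dimension $d$, a margin $\gamma\in(0,1]$ and a horizon $T$. The adversary secretly picks a unit vector $\theta\in\mathbb R^d$. Then, in each round $t$:

1. The adversary shows a context $c_t\ne0$ with $|\langle\theta,c_t\rangle|\ge\gamma\|c_t\|$. Its regime $\sigma_t=\operatorname{sign}\langle\theta,c_t\rangle$ stays hidden.
2. The learner picks an arm $x_t$.
3. The adversary picks a distribution on $D$ with mean in $K_{\sigma_t}(x_t)$.
4. The learner observes a draw $y_t$ from it and earns $r(x_t,y_t)$.

All of the adversary's choices may depend on the history. The regret is

$$R_T=\mathbb E\sum_{t=1}^T\big(v_{\sigma_t}-r(x_t,y_t)\big).$$

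When the context never changes, this is the regret of [24].

**Computational tractability.** The template is fixed. We take its values, the contexts and the observed rewards to be rational. A learner is *computationally efficient* if it meets two conditions. Its running time is polynomial in $d$, $\log(1/\gamma)$, $T$ and the encoding length of the history. Its regret is at most $\mathrm{poly}(d,\log(1/\gamma))\,T^{1-\alpha}$ for some constant $\alpha>0$.

### 2.1 The dichotomy

We distinguish three properties of a template.

- It is *trivial* if $A_+\cap A_-\neq\varnothing$.
- It is *balanced* if $v_+=v_-=v$ and there are arms $x_+\in A_+$ and $x_-\in A_-$ with $u_-(x_+)\le v$ and $u_+(x_-)\le v$.
- It is *regular* if every $K_\sigma(x)$ lies in the interior of $D$ and contains a closed Euclidean ball of positive radius on which $r(x,\cdot)$ attains $l_\sigma(x)$.

The ball condition holds for ellipsoids, for convex bodies with $C^2$ boundary, and for the $\varepsilon$-neighbourhood of any compact convex set. So every template is arbitrarily close to a regular one. When the outcome is the reward itself, regularity says that the sets are intervals with $0<l<u<1$.

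Our lower bound uses learning with errors (LWE) [28]. Let $q$ be the least prime above $n^4$. A *planted* sample is $(a,\langle a,s\rangle+e)\in\mathbb Z_q^n\times\mathbb Z_q$. Here $a$ is uniform, $e$ is a rounded centred Gaussian of variance $n$, and the uniform secret $s$ is shared by all samples. A *null* sample is uniform.

**Assumption (subexponential LWE).** For all large $n$, no circuit of size $2^{n^{0.9}}$ distinguishes planted samples from null samples with advantage $1/3$.

An assumption of this form is also used in [15].

**Theorem 1 (dichotomy).**

*(a) Every trivial or balanced template has a deterministic, computationally efficient learner with*
$$R_T\le 7d\sqrt{T\log(e/\gamma)}.$$

*(b) Under subexponential LWE, a regular template that is neither trivial nor balanced has no computationally efficient learner. This holds even if $\gamma=d^{-2}$, the contexts are i.i.d. in $\{0,1\}^d$, and the outcome distribution depends only on the current context and arm.*

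Here are two examples in which the outcome is the reward.

- A safe arm has mean in $[0.50,0.51]$ in both regimes. A risky arm has mean in $[0.90,0.91]$ in one regime and in $[0.10,0.11]$ in the other. This template is hard, although it is easy with exact means (Remark 5).
- Each of two arms has mean in $[0.6,0.9]$ in its own regime and in $[0.1,u]$ in the other, where $0.1<u<1$. This template is tractable if and only if $u\le0.6$.

**Remark 2.** The obstacle in (b) is purely computational. Run Exp4 [3] with one maximin arm for each regime and one expert for each point of a $\gamma/2$-net of the sphere. One expert always identifies the regime, so every template admits regret $O(\sqrt{dT\log(e/\gamma)})$ in exponential time. Planning with a known $\theta$ takes one inner product. The separation of planning from learning in [24] used exponentially many arms and a bilinear reward. With contexts, two arms and a linear reward suffice.

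## 3 Related work

**Partial specifications of the environment.** Robust bandits were introduced by Kosoy [23] and extended by Appel and Kosoy [2]. Partial concept classes [1] apply a related idea to classification. These works concern statistical complexity. Our notion of efficiency follows [24].

**Massart noise.** Suppose the label of a halfspace is flipped with an unknown, context-dependent probability of at most $\eta<1/2$ [26]. Taking the two labels as arms gives a balanced template with $v=1-\eta$. From this viewpoint, the error $\eta+\varepsilon$ of Diakonikolas, Gouleakis and Tzamos [13] is the robust benchmark; see also [8]. For adversarial contexts, Diakonikolas, Kontonis, Tzamos and Zarifis [16] obtain $\eta T+O(T^{3/4}/\gamma)$ mistakes. A general balanced template has no gap between the arms, since the wrong arm may have mean arbitrarily close to $v$.

**Perceptrons and rescaling.** Our warmup is the Perspectron of Chandrasekaran, Kontonis, Stavropoulos and Tian [7], stated for a more general loss. A similar algorithm was found independently in [17]. Stretching space to remove a polynomial dependence on the margin goes back to the ellipsoid method and to the rescaled perceptron of Dunagan and Vempala [18]. Our learner rescales in every round, by an amount proportional to a noisy loss of either sign.

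**Lower bounds for noisy halfspaces.** Known results show that it is hard to *beat* the robust value under Massart noise. This was proved for statistical query algorithms in [14, 27], and under LWE, up to a constant factor in the error, in [15]. We ask when it is hard to *match* the robust value. Lemma 10 is a discrete analogue of the pair of distributions built by Nasser and Tiegel [27]. Checking a congruence by a low-degree polynomial on typical inputs is an idea of Daniely [9]. Hidden words whose low-order statistics are uniform are standard in planted constraint satisfaction [19] and in hardness of learning [10, 11]. We produce them from LWE by Shamir's secret sharing [29], in the spirit of the dense-to-sparse reduction of [4].

## 4 Warmup: A $\sqrt T/\gamma$ learner

For a trivial template, the learner always plays a common maximin arm and has $R_T\le0$.

A balanced template reduces to the following *guessing game*. Contexts arrive as before. The learner announces a guess $\hat\sigma_t$ and observes a loss $\xi_t\in[-1,1]$. Conditionally on the past, the context and the guess,

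$$\mathbb E\,\xi_t\le0\ \text{ if }\hat\sigma_t=\sigma_t,\qquad \mathbb E\,\xi_t\ge0\ \text{ if }\hat\sigma_t\ne\sigma_t.\tag{1}$$

For the reduction, play the arm $x_{\hat\sigma_t}$ and set $\xi_t=v-r(x_{\hat\sigma_t},y_t)$. Then (1) follows from the definition of a balanced template, and $R_T=\mathbb E\sum_t\xi_t$.

When the margin is large, the update of [7] plays this game well. Start from $w=0$ and guess $\hat\sigma=\operatorname{sign}\langle w,c\rangle$, with ties resolved as $+$. Put $\bar c=\hat\sigma c/\|c\|$ and $\mu=\langle w,\bar c\rangle\ge0$, and update

$$w\leftarrow w-\lambda\bar c,\qquad \lambda=\frac{\rho\,\xi}{\gamma+\mu},\qquad\rho=\frac{\gamma}{\sqrt T}.$$

**Theorem 3 (after [7]).** *This learner has $\mathbb E\sum_t\xi_t\le\sqrt T/\gamma$.*

*Proof.* Let $\tau=\langle\theta,\bar c\rangle$. The update changes $\frac12\|w-\theta\|^2$ by $-\lambda(\mu-\tau)+\lambda^2/2$. A right guess has $\mathbb E\lambda\le0$ and $\tau\ge\gamma$. A wrong guess has $\mathbb E\lambda\ge0$ and $\tau\le-\gamma$. In both cases $(\mu-\tau)\mathbb E\lambda\ge(\mu+\gamma)\mathbb E\lambda=\rho\,\mathbb E\xi$. Summing over the rounds gives $\rho\,\mathbb E\sum_t\xi_t\le\frac12+\rho^2T/(2\gamma^2)=1$. ∎

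## 5 A $d\sqrt{T\log(e/\gamma)}$ learner

The warmup is not efficient in the sense of Section 2, since $\gamma$ may be exponentially small. The vectors that classify all contexts correctly then form a very thin cone. We widen this cone while learning.

The learner keeps an invertible matrix $Q$. It works with the context $Q^{-\top}c$, for which the target vector is $Q\theta$. After a positive loss it stretches $Q$ along the current context, and after a negative loss it contracts $Q$ in the same direction.

> **Algorithm 1.** Input: a step size $\rho\le1/4$. Set $Q\leftarrow I_d$ and $w\leftarrow0$. In each round:
>
> 1. Observe $c$ and guess $\hat\sigma=\operatorname{sign}\langle w,Q^{-\top}c\rangle$.
> 2. Set $\bar c=\hat\sigma\,Q^{-\top}c/\|Q^{-\top}c\|$ and $\mu=\langle w,\bar c\rangle$.
> 3. Observe $\xi$ and set $\lambda=\rho\,\xi/(1+2d\mu)$.
> 4. Set $Q\leftarrow(I_d+\lambda\,\bar c\,\bar c^{\top})\,Q$.
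> 5. Replace $w$ by the projection of $w-2\lambda\bar c$ onto the unit ball.

**Theorem 4.** *Let $\Lambda=\log(e/\gamma)$ and $\rho=\min\{1/4,\sqrt{\Lambda/(11T)}\}$. In the guessing game, Algorithm 1 has $\mathbb E\sum_t\xi_t\le7d\sqrt{\Lambda T}$. It can be implemented with polynomially many bit operations.*

*Proof sketch.* Take a basis of vectors $\theta_i$ that all classify correctly. We track two quantities: how far the vectors $Q\theta_i$ are from being orthogonal, and how far $w$ is from their directions. A step adds about $\lambda$ to $\log\det Q$, and it gains $2\mu\lambda$ on each of the $d$ distances. The remaining first-order terms have a favourable sign in expectation, by (1). So a nonnegative potential, initially at most $d\Lambda$, falls in expectation by $(1+2d\mu)\,\mathbb E\lambda=\rho\,\mathbb E\xi$, up to an error $O(d\rho^2)$. ∎

The full proof is in Appendix A. Together with the reduction in Section 4, it gives Theorem 1(a).

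**Remark 5.** Theorem 4 also shows that exact templates are easy, so regularity cannot simply be dropped from Theorem 1(b). Suppose that, for some arm $x_0$, a rational affine function $g$ equals $0$ on $K_+(x_0)$ and $1$ on $K_-(x_0)$. This holds for every nontrivial template whose sets are rational points. Let $M$ bound $|g|$ and $|1-g|$ on $D$.

With probability $\varepsilon$, play $x_0$, and give Algorithm 1 the loss $g(y)/M$ if it guessed $+$ and $(1-g(y))/M$ if it guessed $-$. Otherwise play an arm of $A_{\hat\sigma}$ and give it the loss $0$. The mean loss is $0$ for a right guess and $\varepsilon/M$ for a wrong one. Hence $R_T\le\varepsilon T+7Md\sqrt{\Lambda T}/\varepsilon$, and $\varepsilon\approx T^{-1/4}$ gives an efficient learner.

## 6 Hardness

Appendix B contains the proofs for this section.

Replacing $\theta$ by $-\theta$ exchanges the regimes. So a template that is neither trivial nor balanced falls, without loss of generality, into one of two cases.

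- **Unequal values.** We have $v_+>v_-$ and $A_+\cap A_-=\varnothing$.
- **Equal values.** We have $v_+=v_-=v$, and every $x\in A_+$ satisfies $l_-(x)<v<u_-(x)$.

In both cases, each context encodes a word that can be read only with the LWE secret. A small set of words is assigned to one regime and all other words to the other. We choose outcome means that obey the template and are uncorrelated with every small group of coordinates of the word. The planting lemma (Lemma 9) makes such outcomes indistinguishable from outcomes whose mean ignores the context. An efficient learner then does no better than a fixed arm.

It remains to make every fixed arm fall short of the benchmark. With unequal values, the rare regime is the more valuable one. The adversary hides it by being slightly generous in the common regime, and this generosity costs less than the rare regime is worth. With equal values, the rare regime is $-$. There an arm of $A_+$ may have a mean on either side of $v$. The adversary uses both signs to imitate a small shortfall spread over all contexts.

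## 7 Discussion and open problems

For halfspaces, the robust benchmark does avoid the hardness of agnostic learning, but among nontrivial regular templates it does so only when the two values agree exactly. The lower bound passes to every richer class that contains a hard template, such as multiclass linear rules with a hard pair of classes.

Our classification does not cover all templates. Sets of lower dimension, such as those of [24], and sets with a corner at the worst-case outcome can allow further algorithms, as Remark 5 shows. We do not know the criterion for them, or for more than two regimes.

The per-round regret in our hard instances is inverse polynomial in $d$. It would be interesting to know which hard templates admit, for each fixed $\varepsilon$, a polynomial-time learner with average regret $\varepsilon$.

## AI Disclosure

The results, proofs and text of this paper were produced by an AI system. The proofs have not been formally verified.

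## A Regret analysis of Algorithm 1

For a nonzero $\vartheta\in\mathbb R^d$, define

$$\Psi_\vartheta(Q,w)=\log\|Q\vartheta\|+\frac12\left\|w-\frac{Q\vartheta}{\|Q\vartheta\|}\right\|^2 .$$

**Lemma 6.** *Consider a round with invertible $Q$, $\|w\|\le1$, context $c$ and regime $\sigma$. Suppose that $\sigma\langle\vartheta,c\rangle\ge0$. Then the update increases $\Psi_\vartheta$ by at most*
$$\lambda(g-2\mu)+10\lambda^2 .$$
*Here $g$ does not depend on $\xi$. It satisfies $g\ge0$ if the guess is right and $g\le0$ if it is wrong.*

*Proof.* Let $u=Q\vartheta/\|Q\vartheta\|$ and $\tau=\langle u,\bar c\rangle$. Then $\tau$ is a positive multiple of $\hat\sigma\langle\vartheta,c\rangle$. So $\tau\ge0$ for a right guess and $\tau\le0$ for a wrong one. As functions of $\lambda\in[-1/4,1/4]$, put

$$p=u+\lambda\tau\bar c,\qquad N=\|p\|,\qquad u_\lambda=p/N,\qquad w_\lambda=w-2\lambda\bar c,$$
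$$F(\lambda)=\log N+\tfrac12\|w_\lambda-u_\lambda\|^2 .$$

The update sends $Q\vartheta$ to $\|Q\vartheta\|\,p$. Projecting $w_\lambda$ onto the unit ball does not increase its distance to $u_\lambda$. Hence $\Psi_\vartheta$ increases by at most $F(\lambda)-F(0)$.

At $\lambda=0$ we have $N'=\tau^2$ and $u_\lambda'=\tau(\bar c-\tau u)$, which is orthogonal to $u$. Therefore

$$F'(0)=\tau^2+\big\langle w-u,\,-2\bar c-\tau(\bar c-\tau u)\big\rangle=-2\mu+\tau\big(2+\tau-\langle w,\bar c-\tau u\rangle\big).$$

Let $g$ be the last term. Its second factor is nonnegative, since $|\tau|$, $\|w\|$ and $\|\bar c-\tau u\|$ are all at most $1$. So $g$ has the required sign.

For the second derivative, note that $N\ge3/4$, $\|p'\|\le1$ and $\|w_\lambda\|\le3/2$. Differentiating $Nu_\lambda=p$ gives

$$N'=\langle u_\lambda,p'\rangle,\quad u_\lambda'=\frac{p'-N'u_\lambda}{N},\quad N''=\langle u_\lambda',p'\rangle,\quad u_\lambda''=-\frac{N''u_\lambda+2N'u_\lambda'}{N}.$$

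Thus $\|u_\lambda'\|\le1/N$, $\|u_\lambda''\|\le3/N^2$ and $(\log N)''\le1/N^2$. Writing $F=\log N+\frac12\|w_\lambda\|^2-\langle w_\lambda,u_\lambda\rangle+\frac12$, we get

$$F''\le\tfrac{16}9+4+\tfrac{16}3+8<20.$$

Taylor's theorem completes the proof. ∎

*Proof of Theorem 4.* If $\sqrt{\Lambda/(11T)}>1/4$, then $T\le2\sqrt{\Lambda T}$ and the bound is immediate. So assume $\rho=\sqrt{\Lambda/(11T)}$.

Extend $\theta$ to an orthonormal basis $\theta,e_2,\dots,e_d$. Put $\theta_1=\theta$ and $\theta_i=\theta+\gamma e_i$ for $i\ge2$. The margin condition gives $\sigma_t\langle\theta_i,c_t\rangle\ge0$ for all $i$ and $t$. Let $\Theta$ be the matrix with columns $\theta_i$, so that $|\det\Theta|=\gamma^{d-1}$. Define

$$\Phi(Q,w)=\sum_{i=1}^d\Psi_{\theta_i}(Q,w)-\log|\det(Q\Theta)|.$$

Hadamard's inequality [20] bounds $|\det(Q\Theta)|$ by $\prod_i\|Q\theta_i\|$, so $\Phi\ge0$. Initially,

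$$\Phi\le\tfrac d2(1+\log2)+d\log(1/\gamma)\le d\Lambda-\tfrac1{10}.\tag{2}$$

An update multiplies $\det Q$ by $1+\lambda$, and $\log(1+\lambda)\ge\lambda-\lambda^2$ for $|\lambda|\le1/4$. By Lemma 6, it increases $\Phi$ by at most

$$-\lambda(1+2d\mu)+\lambda\sum_ig_i+(10d+1)\lambda^2\ \le\ -\rho\,\xi+\lambda\sum_ig_i+11d\rho^2 .$$

Given the past, the context and the guess, $\lambda$ is a fixed positive multiple of $\xi$. So (1) gives $g_i\,\mathbb E\lambda\le0$ for every $i$. Summing over the rounds,

$$\mathbb E\sum_t\xi_t\le\frac{d\Lambda}{\rho}+11d\rho T=2\sqrt{11}\,d\sqrt{\Lambda T}\le7d\sqrt{\Lambda T}.\qquad∎$$

### A.1 Computational tractability and finite-precision implementation

We store $Q$ and $w$ with $O(T+\log d)$ bits per entry and compute each guess exactly from them. We compute each update to the same precision, rounding so that $\|w\|\le1$.

An exact update changes the extreme singular values of $Q$ by a factor in $[3/4,5/4]$. So all singular values stay in $[2^{-T},2^T]$, including after rounding. On this range, the derivatives of $\Phi$ in the entries of $Q$ and $w$ are at most $\mathrm{poly}(d)\,2^T$, independently of $\gamma$. With a large enough constant in the precision, each rounding changes $\Phi$ by at most $1/(10T)$.

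Lemma 6 applies to rounded states as well, and the total error $1/10$ is covered by the slack in (2). The regret bound is therefore unchanged.

## B Hardness results

Fix a regular template. We take $n=m^3$ with $m\to\infty$, and write $S=2^{n^{5/6}\log^2n}$. We will use $S^{O(1)}=2^{o(n)}$ LWE samples, and $\Pr(|e|>n)\le2\exp(-n/2)$. So we may condition the noise on $|e|\le n$. It remains symmetric.

For each arm $x$, choose a unit vector $\nu_x$ with $b_x=\|b_x\|\nu_x$. Let $p_\sigma(x)$ minimize $\langle\nu_x,\cdot\rangle$ on the ball given by regularity, so that $r(x,p_\sigma(x))=l_\sigma(x)$. Let $\rho_0$ be the smallest radius of these balls. The ball of radius $\rho_0$ centred at $p_\sigma(x)+\rho_0\nu_x$ lies in $K_\sigma(x)$. Equivalently,

$$\|w\|^2\le2\rho_0\langle\nu_x,w\rangle\quad\Longrightarrow\quad p_\sigma(x)+w\in K_\sigma(x).\tag{3}$$

Fix $\eta>0$ such that the closed $2\eta$-neighbourhood of every $K_\sigma(x)$ lies in the interior of $D$.

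### B.1 Distinguishing from learning

A *sampler* is a randomized procedure of size $S^{O(1)}$ that consumes fresh LWE samples, without knowing whether they are planted or null. It may use hard-wired tables. We describe samplers in exact arithmetic, and deal with precision in the next proof.

**Lemma 7.** *Suppose that for all large $m$ there are $d,\,1/\delta\le S^{O(1)}$, a number $V$, and a sampler with the following properties.*

1. *It outputs a context $c\in\{0,1\}^d$ and, for each arm $x$, an outcome $y_x$ within distance $2\eta$ of $K_+(x)\cup K_-(x)$.*
2. *In the planted case, for each secret there is a $\theta$ for which all contexts have margin $d^{-2}$. Writing $\sigma=\operatorname{sign}\langle\theta,c\rangle$, we have $\mathbb E[y_x\mid c]\in K_\sigma(x)$ for all $x$, and $\mathbb E\,v_\sigma\ge V+\delta$.*
3. *In the null case, $\mathbb E[r(x,y_x)\mid c]\le V$ for all $x$.*

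*Then, under subexponential LWE, the template has no computationally efficient learner.*

*Proof.* Suppose that one exists, and take $\gamma=d^{-2}$. Choose $T=S^{O(1)}$ so that its regret bound is at most $\delta T/2$. In each round, call the sampler, show $c$, and answer the chosen arm $x$ with $y_x$. If the learner exceeds its time bound, play an arbitrary arm on its behalf.

In the planted case this is a legal adversary of the kind described in Theorem 1(b). So the expected average reward is at least $V+\delta/2$. In the null case it is at most $V$. Repeating the experiment $O(\delta^{-2})$ times distinguishes the cases with advantage $1/2$, in size $S^{O(1)}<2^{n^{0.9}}$.

For finite precision, fix a polytope in $D$ with rational vertices that contains all possible outcomes. Replace each $y_x$ by a random vertex with mean $y_x$, using a fixed triangulation. The output of the sampler is now discrete, and its distribution can be realized to within total variation $2^{-n}$. This changes the advantage by $o(1)$. Fixing the random bits gives a circuit. ∎

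### B.2 Hiding a word in a context

Let $G\ge1$ be a constant, and put $k=14mG$ and $L=3km$. Note that $L<q$ and $q^L\le S$ for large $m$.

Split the secret into blocks $s_0,\dots,s_{m-1}\in\mathbb Z_q^{n/m}$, and let $s(\ell)=\sum_j\ell^js_j$. A *seed* is a list of pairs $(g_\ell,o_\ell)\in\mathbb Z_q^{n/m}\times\mathbb Z_q$ for $\ell=1,\dots,L$. Its *word* $z\in\mathbb Z_q^L$ is

$$z_\ell=\langle g_\ell,s(\ell)\rangle+o_\ell .$$

A uniform seed has a uniform word. The *weight* of a vector is its number of nonzero coordinates.

**Contexts.** Let $c_0$ consist of a constant $1$, followed by the indicator vector of each pair $(g_\ell,o_\ell)$. It has $d_0=1+Lq^{n/m+1}$ coordinates. The *context of degree $j$* is $c=c_0^{\otimes j}$, of dimension $d=d_0^j$. It determines the seed. For $j=O(\sqrt m\log n)$ we have $d\le S^{O(1)}$.

Call a function of the word *simple* if it has the form $\phi_0+\sum_\ell\phi_\ell(z_\ell)$, with all terms bounded by $q^2$ in absolute value. For a fixed secret, a simple function is linear in $c_0$.

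Suppose that $t(z)$ is a sum of at most $q$ products of $j$ simple functions, and that $|t|\ge1/2$ everywhere. Then $t(z)=\langle\tilde\theta,c\rangle$ for a vector $\tilde\theta$ with entries bounded by $q^{2j+1}$. So the sign of $t$ is a halfspace in $c$, with margin at least $1/(2dq^{2j+1})\ge d^{-2}$.

**Probes.** Call a matrix $\alpha\in\mathbb Z_q^{k'\times L}$ *free* if the $k'm$ vectors $(\alpha_{i\ell}\,\ell^j)_{\ell\le L}$, for $i\le k'$ and $0\le j<m$, are linearly independent. By the Vandermonde determinant, a single row is free exactly when its weight is at least $m$. A nontrivial combination of the rows of a free matrix is itself free, so it has weight at least $m$.

**Lemma 8.** *Given a free $\alpha$ with rows $\alpha_i$, a sampler can output a uniform seed and values $\zeta_i\in\mathbb Z_q$ with the following properties. In the planted case, $\zeta_i=\langle\alpha_i,z\rangle+e_i$, where the noises $e_i$ are independent of each other and of the seed. In the null case, the vector $\zeta$ is uniform and independent of the seed.*

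*Proof.* Take LWE samples $(a_i,a_i')$, and split $a_i$ into blocks $a_{ij}$. Choose $(g_\ell)$ uniformly subject to $\sum_\ell\alpha_{i\ell}\,\ell^jg_\ell=a_{ij}$ for all $i,j$, and choose $o$ uniformly. The linear map on the left is onto because $\alpha$ is free. Since the $a_i$ are uniform, so is the seed. Put $\zeta_i=a_i'+\langle\alpha_i,o\rangle$. The planted claim follows from $\langle a_i,s\rangle=\sum_\ell\alpha_{i\ell}\langle g_\ell,s(\ell)\rangle$. In the null case the $a_i'$ are uniform and independent of the seed. ∎

### B.3 Planting an exact conditional mean

Expand a vector-valued function on $\mathbb Z_q^L$ as $h=\sum_\beta\hat h(\beta)\chi_\beta$, where $\chi_\beta(z)=\exp(2\pi\mathrm i\langle\beta,z\rangle/q)$. Let $h^{\rm lo}$ be the sum of the terms with $\beta$ of weight less than $m$, and let $h^{\rm hi}=h-h^{\rm lo}$.

Write $\|h\|_A=\sum_\beta\|\hat h(\beta)\|$. This norm is submultiplicative and does not increase under affine substitutions. The indicator of a point has norm $1$.

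**Lemma 9 (planting).** *Let $N$ and $M$ be constants. Let $h:\mathbb Z_q^L\to\mathbb R^N$ satisfy $\|h(z)\|\le M$ and vanish outside a nonempty set $Z$ with $|Z|\le q^{k/7}$. For large $m$, a sampler can output a uniform seed and a vector $Y$ within distance $\eta$ of $\{0\}\cup h(Z)$, such that*

$$\mathbb E[Y\mid\text{seed}]=\begin{cases}h^{\rm hi}(z)&\text{in the planted case},\\0&\text{in the null case}.\end{cases}$$

*Proof.* We first reproduce $h$ approximately by random hashing, and then cancel the error one character at a time.

*The approximation.* Let $\psi$ be the indicator of $\{-n,\dots,n\}\subset\mathbb Z_q$, and let $\bar\psi(\zeta)=\mathbb E\,\psi(\zeta+e)$. Then $\bar\psi(0)=1$, and both functions have average $\omega=(2n+1)/q$. By Cauchy–Schwarz and Parseval, $\|\bar\psi\|_A\le\|\psi\|_A\le\sqrt{3n}$. For $\alpha\in\mathbb Z_q^{k\times L}$, define

$$F_\alpha(z)=\sum_{w\in Z}h(w)\prod_{i=1}^k\bar\psi(\langle\alpha_i,z-w\rangle).$$

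Then $\|F_\alpha\|_A\le M|Z|(3n)^{k/2}$. For uniform $\alpha$ and $z\ne w$, the $k$ inner products are independent and uniform. Hence

$$\mathbb E_\alpha F_\alpha=(1-\omega^k)\,h+\omega^k\sum_{w\in Z}h(w),\qquad\|\mathbb E_\alpha F_\alpha-h\|_A\le2M|Z|\,\omega^k .$$

Call $\alpha$ *good* if it is free and, for all distinct $w,w'\in Z$, some $\langle\alpha_i,w-w'\rangle$ lies outside $\{-2n,\dots,2n\}$. The second condition fails with probability at most $|Z|^2(5n/q)^k$.

If $\alpha$ is not free, there are polynomials $f_1,\dots,f_k$ of degree less than $m$, not all zero, with $\sum_i\alpha_{i\ell}f_i(\ell)=0$ for every $\ell$. For fixed polynomials, at least $L-m$ of these independent equations are nontrivial. So $\alpha$ fails to be free with probability at most $q^{km}q^{m-L}\le q^{-k}$.

Let $F=\mathbb E_\alpha[\mathbf 1_{\alpha\text{ good}}F_\alpha]$. Since $5n\sqrt{3n}\le\sqrt q$ for large $n$, these bounds give

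$$\|F-h\|_A\le2M|Z|\,\omega^k+2M|Z|^3\left(\frac{5n\sqrt{3n}}q\right)^k\le4M|Z|^3q^{-k/2}=o(1).\tag{4}$$

The Fourier coefficients of $F_\alpha$ are supported on the row space of $\alpha$. For good $\alpha$, its nonzero elements have weight at least $m$. So $F^{\rm lo}$ is the constant $\hat F(0)$. The rows of a good $\alpha$ are independent, which gives

$$\hat F(0)=\Pr(\alpha\text{ good})\,\omega^k\sum_{w\in Z}h(w)=o(1).$$

*The first procedure.* Draw $\alpha$ uniformly. If it is not good, output a uniform seed and $Y_1=0$. Otherwise apply Lemma 8 and put

$$Y_1=\sum_{w\in Z}h(w)\prod_{i=1}^k\psi(\zeta_i-\langle\alpha_i,w\rangle).$$

Since $\alpha$ is good, at most one product is nonzero. So $Y_1\in\{0\}\cup h(Z)$. The seed is independent of $\alpha$. Hence $\mathbb E[Y_1\mid\text{seed}]$ equals $F(z)$ in the planted case and $\hat F(0)$ in the null case.

*The second procedure.* Let $E=(h-F)^{\rm hi}=h^{\rm hi}-F+\hat F(0)$. This function is real-valued, and $\|E\|_A=o(1)$ by (4). If $E=0$, output a uniform seed and $Y_2=0$. Otherwise draw $\beta$ with probability $\|\hat E(\beta)\|/\|E\|_A$. It has weight at least $m$, so Lemma 8 applies to the single row $\beta$ and returns a value $\zeta$. Put

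$$Y_2=\frac{\|E\|_A}{\kappa\,\|\hat E(\beta)\|}\operatorname{Re}\left(\hat E(\beta)\exp(2\pi\mathrm i\zeta/q)\right),\qquad\kappa=\mathbb E\cos(2\pi e/q)\ge\tfrac12 .$$

Then $\|Y_2\|=o(1)$. Since the noise is symmetric, $\mathbb E[Y_2\mid\text{seed}]=E(z)$ in the planted case. In the null case this mean is $0$.

*Mixing.* Fix a small constant $\varepsilon_0>0$. With probability $1-\varepsilon_0$, run the first procedure and return $Y=(Y_1-\hat F(0))/(1-\varepsilon_0)$. Otherwise run the second and return $Y=Y_2/\varepsilon_0$. The seed is uniform in both branches. So the conditional mean of $Y$ is $F-\hat F(0)+E=h^{\rm hi}$ in the planted case and $0$ in the null case.

Finally, $Y$ is within $M\varepsilon_0/(1-\varepsilon_0)+o(1)\le\eta$ of $\{0\}\cup h(Z)$. The tables of $h$ and $\hat E$ have $q^L\le S$ entries. ∎

We apply the lemma to the concatenation $h=(h_x)_{x\in X}$ of one function for each arm, and write $Y=(Y_x)_{x\in X}$.

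### B.4 Unequal values

Let $G\ge2$ and $\varepsilon=1/(G-1)$. Put $\lambda=q^{mG-L}$.

**Lemma 10.** *For large $m$, there are a set $P\subset\mathbb Z_q^L$ and real functions $f_+,f_-$, vanishing outside a common set of at most $q^{k/7}$ words, such that:*

1. *On $P$ we have $f_+=1$ and $f_-=0$. Off $P$ we have $0\le f_+\le f_-\le\varepsilon$.*
2. *The low parts are the constants $f_+^{\rm lo}=\lambda$ and $f_-^{\rm lo}=(1+\varepsilon)\lambda$.*
3. *A uniform word lies in $P$ with probability at least $(1-\varepsilon)\lambda$.*
4. *For each secret, membership of $z$ in $P$ is a halfspace of margin $d^{-2}$ in a context of degree $O(\sqrt m\log n)$.*

*Proof.* Split a word into $G$ blocks of length $L_0=42m^2$. Let $C\subset\mathbb Z_q^{L_0}$ consist of the evaluations at $1,\dots,L_0$ of the polynomials of degree less than $m$. Any $m$ coordinates of a uniform codeword are independent and uniform.

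There are coefficients $\eta_{\ell j}$ such that a block $w$ lies in $C$ exactly when $w_\ell=\sum_{j\le m}\eta_{\ell j}w_j$ for all $\ell>m$. Write $[\cdot]$ for the integer representative in $(-q/2,q/2)$, and set

$$W_\ell(w)=[w_\ell]-\sum_{j\le m}[\eta_{\ell j}w_j].$$

Thus $w\in C$ exactly when $q$ divides every $W_\ell(w)$. Let $J=\lceil\sqrt m\log n\rceil$, and call a codeword *small* if $|W_\ell(w)|\le Jq$ for all $\ell$. Let $P$ be the set of words whose blocks are all small codewords.

For a uniform codeword, the $m$ terms $[\eta_{\ell j}w_j]$ are independent, centred and bounded by $q/2$. By Hoeffding's inequality [6], the codeword fails to be small with probability at most $2L_0\exp(-2(J-\frac12)^2/m)=o(1)$. Since $C^G$ has density $\lambda$, this proves item 3.

For item 4, apply Appendix B.2 to

$$t(z)=\frac12-\sum_{\text{blocks }w\text{ of }z}\ \sum_{\ell>m}\ \prod_{|i|\le J}\big(W_\ell(w)-iq\big)^2 .$$

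This is a sum of at most $L+1$ products of $4J+2$ simple functions. It equals $1/2$ on $P$ and is at most $-1/2$ elsewhere.

We now define the functions. For $z\in C^G$ and $i\le G$, let $z^{(i)}$ be obtained by adding $1$ to the first coordinate of block $i$. That block then lies outside $C$, so $z^{(i)}$ determines the pair $(z,i)$. Call the pair *clean* if all blocks of $z$ other than block $i$ are small. Each pair places mass $1/G$ in each of three functions:

| | clean pair | other pair |
|---|---|---|
| $f_+$ | at $z$ | at $z^{(i)}$ |
| $f_0$ | at $z^{(i)}$ | at $z$ |
| $f_1$ | at $z^{(i)}$ | at $z^{(i)}$ |

Put $f_-=f_1+\varepsilon f_0$. The supports contain at most $(G+1)q^{mG}\le q^{k/7}$ words in total.

For item 2, fix $\beta$ of weight less than $m$, an index $i$, and all blocks other than block $i$. This fixes whether the pair is clean. Sum $\overline{\chi_\beta(z)}$ and $\overline{\chi_\beta(z^{(i)})}$ over the codeword in block $i$. Both sums vanish if $\beta$ is nonzero on that block, and they agree term by term otherwise. So $f_+$, $f_0$ and $f_1$ have the same low part as the indicator of $C^G$, which is the constant $\lambda$.

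For item 1, there are four kinds of words in the supports.

- At $z\in P$, we have $f_+=1$ and $f_-=0$.
- At $z\in C^G$ with exactly one block that is not small, $f_+=1/G$ and $f_-=\varepsilon(G-1)/G=1/G$.
- At $z\in C^G$ with two or more such blocks, $f_+=0$ and $f_-=\varepsilon$.
- At a word $z^{(i)}$, we have $f_+\le1/G\le f_-\le(1+\varepsilon)/G=\varepsilon$. ∎

**Theorem 11.** *Under subexponential LWE, a regular template with $v_+>v_-$ and $A_+\cap A_-=\varnothing$ has no computationally efficient learner.*

*Proof.* Take $G$ large, depending only on the template. Assign regime $+$ to $P$ and regime $-$ to all other words. Fix an arm $x$, and drop it from the notation for $p_\sigma$, $\nu$ and $l_\sigma$. Put

$$\Delta=p_+-p_-,\qquad \tau=\max\{0,-\langle\nu,\Delta\rangle\}+\sqrt\varepsilon,\qquad h_x=f_+\Delta+f_-\,\tau\nu .$$

We claim that $p_-+h_x(z)$ obeys the template. On $P$ it equals $p_+$. Off $P$, item 1 of Lemma 10 gives

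$$\langle\nu,h_x\rangle\ge\sqrt\varepsilon\,f_-,\qquad \|h_x\|^2\le M_0^2f_-^2\le M_0^2\,\varepsilon f_-,$$

where $M_0=2\operatorname{diam}D+1$. For small $\varepsilon$, (3) then gives $p_-+h_x\in K_-(x)$.

The function $h_x^{\rm lo}$ is a constant vector of norm $o(1)$. Apply Lemma 9 and output $y_x=p_-+h_x^{\rm lo}+Y_x$. This outcome lies within $2\eta$ of $K_+(x)\cup K_-(x)$, and its planted conditional mean is $p_-+h_x(z)$.

In the null case, the conditional expected reward is

$$l_-+\lambda(l_+-l_-)+(1+\varepsilon)\lambda\tau\|b_x\|\ \le\ (1-\lambda)\,l_-+\lambda\max\{l_+,l_-\}+O(\sqrt\varepsilon\,\lambda).$$

In the planted case, item 3 gives $\mathbb E\,v_\sigma\ge(1-\lambda)v_-+\lambda v_+-\varepsilon\lambda$. Since $\lambda\le1/2$, this exceeds the null reward by at least

$$\lambda\Big[(v_--l_-)+\big(v_+-\max\{l_+,l_-\}\big)-O(\sqrt\varepsilon)\Big].$$

The first two terms in the bracket are nonnegative, and their sum is positive. Indeed, if $l_-=v_-$, then $l_-<v_+$ because the values differ, and $l_+<v_+$ because there is no common maximin arm. There are finitely many arms, so for small $\varepsilon$ the bracket is at least a positive constant for all of them. Lemma 7 applies, with $V$ the largest null reward and $\delta=\Omega(\lambda)$. ∎

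### B.5 Equal values

Take $G=1$. Let $Z$ be the set of words of weight less than $m$, and let $B=q^{2m}$. Then $|Z|\le(Lq)^m\le B=q^{k/7}$.

**Lemma 12.** *We have $|\mathbf 1_Z^{\rm lo}|\le B^2q^{-L}$ everywhere. Moreover, there is a real function $f$, vanishing outside $Z$, with $|f|\le B$ and $f^{\rm lo}=q^{-L}$.*

*Proof.* The function $\mathbf 1_Z^{\rm lo}$ has $|Z|$ Fourier terms, each of size at most $|Z|q^{-L}$. This proves the first claim.

For a set $U$ of coordinates, let $z_U$ be obtained from $z$ by setting the other coordinates to zero. If $\phi$ depends on fewer than $m$ coordinates, then

$$\phi(z)=\sum_{|U|<m}\ \sum_{U'\subseteq U}(-1)^{|U\setminus U'|}\phi(z_{U'}).$$

Indeed, the sum over all $U$ equals $\phi(z)$ by inclusion–exclusion [30]. The inner sum vanishes whenever $U$ contains a coordinate that $\phi$ ignores, and every $U$ with $|U|\ge m$ contains one. Define

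$$f(w)=\sum_{|U|<m}\ \sum_{U'\subseteq U}(-1)^{|U\setminus U'|}\Pr_z(z_{U'}=w),$$

where $z$ is uniform. This function vanishes outside $Z$, and $|f|\le(2L+1)^m\le B$. Averaging the identity over $z$ gives $\sum_wf(w)\phi(w)=\mathbb E\,\phi$. Taking $\phi=\overline{\chi_\beta}$ for each $\beta$ of weight less than $m$ shows that $f^{\rm lo}=q^{-L}$. ∎

**Theorem 13.** *Consider a regular template with $v_+=v_-=v$, in which every $x\in A_+$ satisfies $l_-(x)<v<u_-(x)$. Under subexponential LWE, it has no computationally efficient learner.*

*Proof.* Assign regime $-$ to $Z$ and regime $+$ to all other words. The regime is the sign of the simple function $\operatorname{weight}(z)-m+\frac12$, so it is a halfspace in the context of degree $1$. We have $\mathbb E\,v_\sigma=v$. We define $h_x$ for each arm and apply Lemma 9.

*Arms outside $A_+$.* Choose an interior point $p$ of $K_+(x)$ with $r(x,p)<v$, and any interior point $p'$ of $K_-(x)$. Put $h_x=\mathbf 1_Z\,(p'-p)$ and $y_x=p+Y_x$. By Lemma 12, $h_x^{\rm lo}=o(1)$ uniformly. So the planted conditional mean is within $o(1)$ of $p'$ on $Z$ and of $p$ off $Z$, and it obeys the template. The null reward is $r(x,p)<v$.

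*Arms in $A_+$.* Since $l_-(x)<v<u_-(x)$, we have $b_x\ne0$, and $K_-(x)$ has an interior point $p'$ with $r(x,p')=v$. Choose $\rho_1>0$ so that the ball of radius $2\rho_1$ about $p'$ lies in $K_-(x)$. Write $p_+=p_+(x)$ and $\nu=\nu_x$. The vector $\Delta=p'-p_+$ is orthogonal to $\nu$, because both points have reward $v$. Put

$$h_x=\mathbf 1_Z\,\Delta-\frac{\rho_1}{B}f\,\nu,\qquad\delta_x=\frac{\rho_1}{2Bq^L},\qquad y_x=p_+-\delta_x\nu+Y_x .$$

By Lemma 12, $h_x^{\rm lo}=\mathbf 1_Z^{\rm lo}\Delta-2\delta_x\nu$. So the planted conditional mean of $y_x$ is

$$p_++h_x(z)+w(z),\qquad\text{where }w(z)=\delta_x\nu-\mathbf 1_Z^{\rm lo}(z)\,\Delta .$$

On $Z$, this point is within $\rho_1+o(1)$ of $p'$, so it lies in $K_-(x)$. Off $Z$, we have $h_x=0$ and $\langle\nu,w\rangle=\delta_x$, while

$$\|w\|^2\le\delta_x^2+B^4q^{-2L}\|\Delta\|^2=o(\delta_x),$$

because $B^5q^{-L}=q^{10m-42m^2}\to0$. By (3), the mean lies in $K_+(x)$. The null reward is $v-\delta_x\|b_x\|$.

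For both kinds of arm, $y_x$ lies within $2\eta$ of $K_+(x)\cup K_-(x)$. Every null reward is at most $v-\delta$ for some $\delta=\Omega(B^{-1}q^{-L})$. Lemma 7 applies with $V=v-\delta$. ∎

Theorems 11 and 13 cover the two cases of Section 6. This proves Theorem 1(b).
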